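\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\T}{\mathrm{T}}

\title{On the complexity of local search with random restarts\\ in unconstrained quadratic binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $k\geq1$ and $n\geq 200k^3$, we construct a quadratic function of $n$ binary variables with a single $k$-flip local minimum such that, from all but a $2^{-n/(50k)}$ fraction of the initial vectors, every descending $k$-flip search takes at least $2^{n/(50k)}$ steps. The exponent of the exceptional fraction is optimal up to a constant factor: for every quadratic function, an $\Omega(n^{-1/2}2^{-n/k})$ fraction of the initial vectors admit a short $k$-flip descent to a global minimum. On the instance for $k=1$, single-flip simulated annealing from a uniformly random vector also needs exponential time to reach the local minimum, under every nonincreasing temperature schedule.
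\end{abstract}

\section{Introduction}
This paper is about local search for the problem
\begin{equation}\label{eq:qubo}
\min_{\vx\in\{0,1\}^n} f(\vx),\qquad f(\vx)=\tfrac12\vx^\T\vQ\vx+\vb^\T\vx,
\end{equation}
when the initial vector is chosen at random. A \emph{$k$-flip} changes at most $k$ components of a binary vector. A \emph{$k$-descent} is a sequence of $k$-flips, each of which strictly decreases $f$, and a \emph{$k$-local minimum} is a vector at which no $k$-flip decreases $f$. We write $T_k(f,\vx)$ for the number of steps in a shortest $k$-descent from $\vx$ to a $k$-local minimum. No descending method started at $\vx$ can stop sooner, whatever its pivoting rule.

Finding a $1$-local minimum of \eqref{eq:qubo} is complete for the class PLS \cite{JPY,SY}, and $T_1(f,\vx)$ can be exponential \cite{SY}, even for maximum cut in graphs of degree four \cite{MT,MS}. Papp \cite{Papp} gave a compact recursive construction with $T_k(f,\vo)\geq 2^{\Omega(n/k)}$. More recent constructions treat other sparse constraint problems \cite{KV,HHH}. In all of these theorems, the initial vector is supplied together with the instance. In practice it is the algorithm that chooses the initial vector, often at random, and a run that takes too long is abandoned and restarted. A bound for one initial vector says nothing about such a method.

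Less is known about random initial vectors. Functions given by an oracle are hard for every randomized algorithm \cite{Aldous}, but a quadratic function is determined by $O(n^2)$ of its values. Michel and Scott \cite{MS} show that from a random cut \emph{some} sequences of improving $3$-flips can have length $2^{\Omega(\sqrt n)}$, even with random weights. Kaznatcheev \cite{Kaz} obtains long steepest ascents from random points by adding up copies of a hard function on disjoint sets of variables. That device trades the length of the search against the number of copies. Moreover, for $k\geq2$ the copies are no longer independent, since a gain in one copy can pay for an uphill flip in another.

Our goal is to determine how rare good initial vectors can be. For $n\geq200k^3$, we show that in the worst case the fraction of vectors with a short $k$-descent to a local minimum is $2^{-\Theta(n/k)}$.

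In Section~\ref{sec:construction}, we show how to build a prescribed initial vector into the objective function, so that every $k$-descent from almost every point has to pass through it. Applied to Papp's functions, this gives instances with a unique $k$-local minimum on which every descending method with uniformly random restarts takes time $2^{\Omega(n/k)}$. The idea of leading the search to the beginning of a long path goes back to the (non-quadratic) long path problems of Horn, Goldberg, and Deb \cite{HGD}. The idea of resetting variables by coupling their sum to control variables is taken from \cite{Papp}.

In Section~\ref{sec:matching}, we prove that for every quadratic function an $\Omega(n^{-1/2}2^{-n/k})$ fraction of the vectors have a $k$-descent of at most $\lceil n/(2k)\rceil$ steps to a \emph{global} minimum. This is an existence statement, and does not tell how to find the descent. Related accessibility results, for single flips in random and in submodular fitness landscapes, are surveyed in \cite{KO}.

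In Section~\ref{sec:sa}, the lower bound for $k=1$ is extended to simulated annealing with any nonincreasing temperature schedule. The exponential lower bounds for annealing in \cite{SH,CMRW} concern finding or approximating a global optimum. Ours holds for finding any local minimum, on a function that has only one.

As in \cite{Papp}, our instances have coefficients of $O(n\log n)$ bits. We leave open whether the lower bounds extend to $k$ beyond the order of $n^{1/3}$, or to schedules that reheat.

\section{The construction for the $k$-flip neighborhood}\label{sec:construction}

Let $h$ be a quadratic polynomial in $N$ binary variables with integer coefficients. Let $H$ be one plus the sum of the absolute values of its coefficients, so that $\max h-\min h<H$. Choose positive integers $k$, $m$, and $\ell\geq km$, and put $n=N+\ell+m$. Our variables are $\vx\in\{0,1\}^N$, $\vy\in\{0,1\}^\ell$, and $\vz\in\{0,1\}^m$. With $|\cdot|$ denoting the number of ones, we use the shorthands
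\[
u=|\vy|,\qquad v=|\vz|,\qquad S=kv-u,
\]
\[
A=S(S-1),\qquad B=|\vx|\,(v+2nS),\qquad D=2v-S.
\]
Define the quadratic polynomial
\begin{equation}\label{eq:F}
F(\vx,\vy,\vz)=KA+LB+2n\,h(\vx)+D,\qquad\text{where } L=2nH,\quad K=4n^3L.
\end{equation}
Two values of $D=u+(2-k)v$ differ by at most $\ell+km<2n$, and $|B|<2n^3$. Therefore, \emph{comparing two points by $F$ is the same as comparing their vectors $(A,B,h,D)$ lexicographically.}

We have $A\geq0$, with equality exactly when $S\in\{0,1\}$. We call the set of these points the \emph{track}. On the track, either $D=2v$ and $u=kv$, or $D=2v-1\geq1$ and $u=kv-1$. Thus $D$ gives the position along the track, and its end $D=0$ consists of the points with $\vy=\vo$ and $\vz=\vo$. Informally, the term $A$ brings the search to the track and the term $D$ moves it along, while $B$ keeps it from reaching the end unless $\vx=\vo$.

\begin{thm}\label{thm:reduction}
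Every $k$-local minimum of $F$ has the form $(\vx,\vo,\vo)$, where $\vx$ is a $k$-local minimum of $h$. If the initial vector satisfies
\begin{equation}\label{eq:typical}
|\vy|\geq k|\vz|\qquad\text{and}\qquad |\vz|\geq 4k^2,
\end{equation}
then every $k$-descent of $F$ to a $k$-local minimum ends with a segment in which $\vy=\vo$, $\vz=\vo$, and $\vx$ follows a $k$-descent of $h$ from $\vo$ to a $k$-local minimum of $h$.
\end{thm}

We prove this in three lemmas. A $k$-flip satisfies $|\Delta u|+|\Delta v|\leq k$, where $\Delta$ denotes the change in a quantity. Hence $|\Delta S|\leq k^2$, and
\begin{equation}\label{eq:move}
\Delta v=-j\leq-1\quad\Longrightarrow\quad -\Delta S=kj+\Delta u\geq (j-1)k+j.
\end{equation}

\begin{lem}\label{lem:minima}
If $(\vx,\vy,\vz)$ is a $k$-local minimum of $F$, then $\vy=\vo$, $\vz=\vo$, and $\vx$ is a $k$-local minimum of $h$.
\end{lem}
\begin{proof}
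If $S<0$, then $u>0$, and decreasing $u$ by one decreases $A$. If $S\geq2$, then $u<km\leq\ell$, and increasing $u$ by one decreases $A$. So the point is on the track.

Suppose that $D>0$, so that $v\geq1$. If $\vx\neq\vo$, then clearing a component of $\vx$ decreases $B$. If $\vx=\vo$, then $D$ can be decreased by one without changing $A$, $B$, or $h$: when $S=0$, clear one component of $\vy$; when $S=1$, clear one component of $\vz$ and $k-1$ components of $\vy$. It follows that $D=0$. Finally, $F(\vx,\vo,\vo)=2n\,h(\vx)$.
\end{proof}

The main difficulty lies in the part of the search before the track is reached. There, a single flip that decreases $A$ can pay for arbitrary changes in the other terms. The next lemma shows that this freedom cannot take the search to the end of the track.

\begin{lem}\label{lem:entry}
If a $k$-descent starts at a point satisfying \eqref{eq:typical} and reaches the track, then its first point on the track has $D\geq2$.
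\end{lem}
\begin{proof}
Along the descent, $A$ is nonincreasing. We follow the descent until it reaches the track.
\begin{enumerate}
\item Initially $S\leq0$. A step from a point with $S\leq-k^2$ ends at a point with $S\leq0$. As $A$ is a strictly decreasing function of $S$ for $S\leq 0$, such a step has $\Delta S\geq0$, and then $\Delta v\geq0$ by \eqref{eq:move}. Therefore, the first point with $S>-k^2$ satisfies
\[
-k^2<S\leq0,\qquad v\geq4k^2,\qquad u=kv-S\geq4k^3.
\]

\item From that point on, the possible positive values of $A$ are $\lambda(\lambda+1)$ for $1\leq\lambda\leq k^2-1$. The points of the descent with $A=\lambda(\lambda+1)$ are consecutive, and we call them \emph{level} $\lambda$. On this level, $S\in\{-\lambda,\lambda+1\}$ and $B$ is nonincreasing. A step that does not change $S$ has $\Delta u=k\Delta v$, which forces $\Delta u=\Delta v=0$. So within a level, $u$ changes only when $S$ changes sign.

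\item We claim that $S$ changes sign at most three times within a level. Otherwise, the second or the third change is a step from $S=\lambda+1$ to $S=-\lambda$ that is preceded in the level by a point with $S<0$ and followed by a point with $S>0$. When $S\neq0$, the factor $v+2nS$ is nonzero and has the sign of $S$. Thus $B\leq0$ at the earlier point and $B\geq0$ at the later one. By monotonicity $B=0$, and hence $\vx=\vo$, at both ends of the step.

The step then preserves $A$, $B$, and $h$, so it must decrease $D$. Writing $\Delta v=-j$, this means that $2j>-\Delta S=2\lambda+1\geq3$. Hence $2\leq j\leq k$, and \eqref{eq:move} gives $-\Delta S\geq k+j\geq2j$, a contradiction.
\end{enumerate}
Including the step that leaves it, each level accounts for at most four steps that change $u$, each by at most $k$. The first point on the track therefore has $u\geq4k^3-4k(k^2-1)=4k$. The points of the track with $D\leq1$ have $u\leq k-1$.
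\end{proof}

The last lemma allows more than descents, as we shall need it again in Section~\ref{sec:sa}.

\begin{lem}\label{lem:gate}
Consider a sequence of $k$-flips that starts on the track with $D\geq2$, and along which $(A,B)$ is lexicographically nonincreasing. Then the sequence stays on the track, and every step from $D>0$ to $D=0$ ends at $(\vo,\vo,\vo)$.
\end{lem}
\begin{proof}
Since $A$ remains zero, the sequence stays on the track, $|\Delta S|\leq1$ in every step, and $B$ is nonincreasing. A step with $\Delta v\geq0$ has $\Delta D\geq-1$. By \eqref{eq:move}, a step with $\Delta v<0$ has $\Delta v=\Delta S=-1$, and therefore $\Delta D=-1$ and $\Delta u=1-k$. Such a step spends all of its $k$ flips on $\vy$ and $\vz$.

So $D$ decreases by at most one in each step, and a step from $D=1$ to $D=0$ does not change $\vx$. It remains to show that $\vx=\vo$ whenever $D=1$. Before it reaches $D=1$, the sequence visits a point with $D=2$, where $B=|\vx|\leq N$. From then on $B\leq N$. At $D=1$ we have $B=(2n+1)|\vx|$, so $\vx=\vo$.
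\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The first statement is Lemma~\ref{lem:minima}. A descent as in the second statement enters the track with $D\geq2$ by Lemma~\ref{lem:entry}, and ends on the track with $D=0$. By Lemma~\ref{lem:gate}, its last step from $D>0$ to $D=0$ ends at $(\vo,\vo,\vo)$. On the remaining segment, $\vy$ and $\vz$ are zero and $F=2n\,h(\vx)$.
\end{proof}

We now choose $h$. For $r=1,5,9,\dots$, Papp \cite{Papp} defines $r$-variate polynomials by $f_1(x_1)=-x_1$ and
\begin{multline*}
f_{r+4}(\vx,p_1,p_2,p_3,p_4)=f_r(\vx)+M_r\Big((2r-1)p_1+2p_2+2p_3+6rp_4\\
-|\vx|(2p_1-4p_2-2p_3+4p_4)-7rp_1p_2-3p_2p_3-7rp_3p_4\Big),
\end{multline*}
with $M_r=\max f_r-\min f_r+1$. He proves that every $1$-descent of $f_r$ from $\vo$ to a $1$-local minimum has exactly
\begin{equation}\label{eq:papp}
5\cdot2^{(r+3)/4}-r-8\;\geq\;2^{(r-1)/4}
\end{equation}
steps \cite[Theorem 1 and its proof]{Papp}. Replacing the $M_r$ by any integers with $M_r>\max f_r-\min f_r$ does not change which flips are improving. We take $M_r$ to be one plus the sum of the absolute values of the coefficients of $f_r$. Then $M_{r+4}\leq41rM_r$, so the coefficients have $O(r\log r)$ bits and are computable in polynomial time. For $k$-flips, Papp uses the $kr$-variate polynomial
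\[
g_r^{(k)}=f_r(x_{11},\dots,x_{1r})+M_r\sum_{i=2}^k\sum_{j=1}^r(x_{ij}-x_{1j})^2 ;
\]
in particular, $g_r^{(1)}=f_r$. In addition to his bound, we need two simple properties of these functions.

\begin{lem}\label{lem:papp}
Every single flip changes the value of $f_r$. The all-ones vector is the only $k$-local minimum of $g_r^{(k)}$, and $T_k(g_r^{(k)},\vo)\geq2^{(r-1)/4}$.
\end{lem}
\begin{proof}
As $f_{r+4}$ is multilinear, its partial derivatives are the changes caused by flipping a variable from $0$ to $1$. Those with respect to $p_1,\dots,p_4$ are $M_r$ times
\begin{align*}
\delta_1&=2r-1-2|\vx|-7rp_2, & \delta_2&=2+4|\vx|-7rp_1-3p_3,\\
\delta_3&=2+2|\vx|-3p_2-7rp_4, & \delta_4&=6r-4|\vx|-7rp_3,
\end{align*}
none of which vanishes at a binary point. The derivative with respect to $x_i$ is
\[
\partial f_r/\partial x_i-M_r(2p_1-4p_2-2p_3+4p_4).
\]
It is nonzero because, by induction, $0<|\partial f_r/\partial x_i|<M_r$.

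Next we show by induction that the all-ones vector is the only $1$-local minimum of $f_r$. At a $1$-local minimum of $f_{r+4}$, a variable equals $1$ exactly when its derivative is negative. From $\delta_4$ we get $p_4=p_3$, and from $\delta_1$ and $\delta_2$ we get $p_1=p_2$. If $(p_1,\dots,p_4)=(1,1,0,0)$, then $\vx=\vo$ and $\delta_3=-1$, which is impossible. In the other three cases $|\vx|=r$: directly for $(0,0,1,1)$, and by induction for $(0,0,0,0)$ and $(1,1,1,1)$. Then $\delta_1<0$, which leaves only $(1,1,1,1)$.

In $g_r^{(k)}$, flipping a copy $x_{ij}$ that differs from $x_{1j}$ is improving. Vectors with such a copy have larger values than all vectors without one. Among the latter, the $k$-flips correspond to the single flips of $f_r$. This gives the uniqueness of the $k$-local minimum and, with \eqref{eq:papp}, the bound on $T_k$.
\end{proof}

\begin{thm}\label{thm:main}
For all integers $k\geq1$ and $n\geq200k^3$, one can construct in polynomial time a quadratic polynomial $F_n^{(k)}$ in $n$ binary variables that has exactly one $k$-local minimum and the following property. From all but a $2^{-n/(50k)}$ fraction of the initial vectors, every $k$-descent to the local minimum has at least $2^{n/(50k)}$ steps.
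\end{thm}
\begin{proof}
Let $m=\lfloor n/(6k)\rfloor\geq16k^2$, and let $r$ be the largest integer with $r\leq m$ and $r\equiv1\pmod4$. Let $F_n^{(k)}$ be the function \eqref{eq:F} with $h=g_r^{(k)}$, $N=kr$, and $\ell=n-N-m\geq4km$. By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:papp}, it has only one $k$-local minimum, and every $k$-descent to it from a vector satisfying \eqref{eq:typical} has at least $2^{m/4-1}$ steps.

Condition \eqref{eq:typical} holds whenever $|\vy|\geq\ell/4$ and $|\vz|\geq m/4$. By Hoeffding's inequality, it fails for at most an $e^{-\ell/8}+e^{-m/8}\leq2e^{-m/8}$ fraction of the vectors. Since $n/k\geq200$, we have $2e^{-m/8}\leq2^{-n/(50k)}$ and $2^{m/4-1}\geq2^{n/(50k)}$.
\end{proof}

In particular, with probability at least $1-2^{-n/(100k)}$, none of the first $2^{n/(100k)}$ uniformly random initial vectors is exceptional. This bounds the running time of every descending method with such restarts, however it selects its flips and whenever it abandons a run.

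Being close to the optimum is not enough either. Changing one component of $\vz$ and $k$ components of $\vy$ in the optimum of $F_n^{(k)}$ gives a point of the track with $D=2$. By Lemmas~\ref{lem:gate} and~\ref{lem:papp}, every $k$-descent back to the optimum has at least $2^{n/(50k)}$ steps, although the distance is only $k+1$.

\section{A matching bound for every quadratic function}\label{sec:matching}

The exceptional fraction in Theorem~\ref{thm:main} grows with $k$. We claim that this is unavoidable, even if the descent is required to end at a global minimum.

\begin{thm}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. For every quadratic function $f$ of $n$ binary variables and every $1\leq k\leq n$, at least a $c\,n^{-1/2}\,2^{-n/k}$ fraction of the binary vectors have a $k$-descent of at most $\lceil n/(2k)\rceil$ steps to a global minimum of $f$.
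\end{thm}

Let $Y_1,\dots,Y_t$ be pairwise disjoint sets of at most $k$ coordinates each, which we call \emph{blocks}. For $I\subseteq\{1,\dots,t\}$, let $\vx^I$ be obtained from $\vx$ by flipping all coordinates in the blocks $Y_i$ with $i\in I$.

\begin{lem}\label{lem:blocks}
Let $\vx$ be a global minimum of $f$, let $s\geq1$, and let $2s-1$ blocks be given. Then there is a set $I$ with $|I|=s$ such that $\vx^I$ has a $k$-descent of at most $s$ steps to a global minimum.
\end{lem}
\begin{proof}
Every coordinate of $\vx^I$ is an affine function of the indicator vector of $I$. Hence there are numbers $a_i$ and $b_{ij}=b_{ji}$ such that
\[
\gamma(I):=f(\vx^I)-f(\vx)=\sum_{i\in I}a_i+\sum_{i,j\in I,\ i<j}b_{ij}\;\geq\;0 .
\]
Call $I$ \emph{good} if a set with $\gamma=0$ can be reached from it by deleting elements one at a time (possibly none), with $\gamma$ strictly decreasing at each deletion.

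First, we show by induction on $|I|$ that every $I$ is the disjoint union of two good sets. If $\gamma(I)=0$, take $I$ and $\emptyset$. Otherwise,
\[
\sum_{j\in I}\Big(2a_j+\sum_{i\in I\setminus\{j\}}b_{ij}\Big)=2\gamma(I)>0,
\]
so the term of some $j\in I$ is positive. Split $I\setminus\{j\}$ into good sets $I_1$ and $I_2$. The term of $j$ equals
\[
\big(\gamma(I_1\cup\{j\})-\gamma(I_1)\big)+\big(\gamma(I_2\cup\{j\})-\gamma(I_2)\big).
\]
One of these two differences is positive, and the corresponding set remains good when $j$ is added to it.

We now prove the lemma by induction on $s$. By the previous paragraph, there is a good set with at least $s$ elements. Follow its deletions down to a set $Z$ with $\gamma(Z)=0$; the vector $\vx^Z$ is a global minimum. If $|Z|\leq s$, as is always the case for $s=1$, then one of the sets along the way has exactly $s$ elements, and we are done. Otherwise, $s'=|Z|-s$ satisfies $1\leq s'<s$ and $2s'-1\leq|Z|$. Apply the inductive hypothesis to $\vx^Z$ and $2s'-1$ of the blocks indexed by $Z$, obtaining a set $I'\subseteq Z$ of size $s'$. Then $I=Z\setminus I'$ has $s$ elements, and $\vx^I=(\vx^Z)^{I'}$ has the required descent.
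\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose positive integers $s$ and $q$ with
\[
q\leq k,\qquad (2s-1)q\leq n,\qquad s\leq\lceil n/(2k)\rceil,\qquad |sq-n/2|\leq\sqrt n.
\]
If $k\leq\sqrt n$, we can take $q=k$ and $s=\lfloor(n+k)/(2k)\rfloor$. If $k>\sqrt n$, we can take $s=\lceil n/(2k)\rceil$ and $q=\lfloor n/(2s)\rfloor$.

Fix a global minimum $\vx$. Among the vectors at Hamming distance $sq$ from $\vx$, let $\rho$ be the fraction that have a $k$-descent of at most $s$ steps to a global minimum. Choose a sequence of $2s-1$ disjoint blocks of size $q$ uniformly at random. For each fixed $I$ of size $s$, the vector $\vx^I$ is uniformly distributed among the vectors at distance $sq$ from $\vx$. By Lemma~\ref{lem:blocks} and the union bound,
\[
1\leq\binom{2s-1}{s}\rho\leq2^{2s-2}\rho\leq2^{n/k}\rho.
\]
Finally, since $|sq-n/2|\leq\sqrt n$, Stirling's formula gives $\binom{n}{sq}\geq c\,n^{-1/2}2^n$ for an absolute constant $c>0$.
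\end{proof}

Thus, a method that always selects the best flips needs an expected $O(\sqrt n\,2^{n/k})$ restarts, each of at most $\lceil n/(2k)\rceil$ steps. Together with Theorem~\ref{thm:main}, this shows that for $n\geq200k^3$ the worst-case expected number of restarts and steps of such an ideal method is $2^{\Theta(n/k)}$, whether it seeks a local or a global minimum.

Theorem~\ref{thm:upper} is special to degree two. The cubic function $|\vx|(|\vx|-9k)^2+|\vx|$ has the unique global minimum $\vo$, and it decreases with $|\vx|$ for $5k\leq|\vx|\leq7k$. No $k$-descent leads to $\vo$ from a vector with $|\vx|\geq6k$.

\section{Extension to simulated annealing}\label{sec:sa}

In iteration $t=0,1,\dots$, simulated annealing selects one coordinate uniformly at random and flips it with probability $\min\{1,e^{-\beta_t\Delta}\}$, where $\Delta$ is the resulting change in the objective. A \emph{cooling schedule} is a nondecreasing sequence of inverse temperatures $\beta_t\in[0,\infty]$; for $\beta_t=\infty$, a flip is accepted if and only if $\Delta\leq0$. We allow $\beta_t$ to depend on the instance and on the history of the run, including the current vector.

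\begin{thm}\label{thm:sa}
Let $n\geq1000$, and apply simulated annealing to $F_n^{(1)}$, from a uniformly random initial vector and with any cooling schedule. The probability that it visits the unique $1$-local minimum within $2^{n/300}$ iterations is at most $2^{-n/300}$.
\end{thm}

\begin{proof}
We show that at high temperatures $D$ drifts away from zero, and that at low temperatures Lemma~\ref{lem:gate} applies. The first part uses an exponential potential, as is standard in drift analysis \cite{Hajek}.

For $k=1$ we have $S=v-u$, $D=u+v$, $h=f_r$, and $m=\lfloor n/6\rfloor\leq\ell$. Put
\[
w=|\vx|,\qquad \varphi=Lw+2,\qquad E_+=2KS+2nLw,\qquad E_-=-2K(S-1)-2nLw.
\]
Table~\ref{tbl:flips} arranges the four kinds of flips that change $D$ in two pairs. In each pair, the flip that raises $D$ costs exactly $\varphi$ more than the flip that lowers $D$, and both costs are within $\varphi$ of the corresponding $E_\pm$. Let $\alpha_\pm^\uparrow$ and $\alpha_\pm^\downarrow$ be the acceptance probabilities of the flips that raise and lower $D$, respectively.

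\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{$\Delta S=+1$} & \multicolumn{2}{c}{$\Delta S=-1$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Flip & $u\to u-1$ & $v\to v+1$ & $v\to v-1$ & $u\to u+1$\\
\midrule
Number of choices & $u$ & $m-v$ & $v$ & $\ell-u$\\
$\Delta D$ & $-1$ & $+1$ & $-1$ & $+1$\\
$\Delta F$ & $E_+-1$ & $E_++Lw+1$ & $E_--Lw-1$ & $E_-+1$\\
\bottomrule
\end{tabular}
\caption{The single flips of $\vy$ and $\vz$ for $k=1$, and their effects.}\label{tbl:flips}
\end{table}

Let $R=\lfloor2^{n/300}\rfloor$ and $\eta=2^{-m/17}$. Let $\tau$ be the first time $t$ at which the current vector is on the track and $\beta_t>1$, with $\tau=\infty$ if there is no such time.

\begin{enumerate}
\item At every time $t<\tau$, and for both signs,
\begin{equation}\label{eq:accept}
\alpha_\pm^\downarrow\leq8\alpha_\pm^\uparrow+e^{-n}.
\end{equation}
If $\beta_t\varphi\leq2$, this follows from $\alpha_\pm^\downarrow\leq e^{2}\alpha_\pm^\uparrow$. Suppose that $\beta_t\varphi>2$. We claim that $|E_\pm|\geq n\varphi$. Off the track,
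\[
|E_\pm|\geq2K-2nLN\geq K\geq n\varphi.
\]
On the track, $\beta_t\leq1$ since $t<\tau$. Hence $\varphi>2$, so $w\geq1$ and $|E_\pm|\geq2nLw\geq n\varphi$. Now if $E_\pm<0$, then $\alpha_\pm^\uparrow=1$. If $E_\pm>0$, then $\alpha_\pm^\downarrow\leq e^{-\beta_t(n-1)\varphi}\leq e^{-n}$. This proves \eqref{eq:accept}.

\item Let $V_t$ be the value of $2^{-D}$ at time $t$. Given the history, let $P^\downarrow$ and $P^\uparrow$ be the probabilities that iteration $t$ lowers and raises $D$. The conditional expectation of $V_{t+1}-V_t$ is
\[
V_t\,(P^\downarrow-P^\uparrow/2).
\]
For $t<\tau$, this is at most $\eta$. Indeed, if $D>m/17$, then $V_t<\eta$. If $D\leq m/17$, then Table~\ref{tbl:flips} gives
\[
P^\downarrow\leq\frac{m}{17n}(\alpha_+^\downarrow+\alpha_-^\downarrow),\qquad
P^\uparrow\geq\frac{16m}{17n}(\alpha_+^\uparrow+\alpha_-^\uparrow),
\]
so that $P^\downarrow-P^\uparrow/2\leq e^{-n}\leq\eta$ by \eqref{eq:accept}.

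We also have $\mathbb{E}V_0=(3/4)^{\ell+m}\leq\eta$. Let $\sigma$ be the minimum of $\tau$, $R$, and the first time at which $D\leq1$. Summing the expected increments gives $\mathbb{E}V_\sigma\leq(R+1)\eta$. By Markov's inequality, the probability that $D\leq1$ at some time $t\leq\min\{\tau,R\}$ is at most $2(R+1)\eta$.

\item For $t\geq\tau$ we have $\beta_t>1$. A flip that increases $(A,B,h)$ lexicographically increases $F$ by at least $2n-1\geq n$. The probability that such a flip is accepted in some iteration $t$ with $\tau\leq t<R$ is therefore at most $Re^{-n}$.
\end{enumerate}

Suppose that neither of the events bounded in steps 2 and 3 occurs. The local minimum has $D=0$, so it is not visited up to time $\min\{\tau,R\}$. If $\tau<R$, then Lemma~\ref{lem:gate} applies to the flips accepted between times $\tau$ and $R$. Every stay in the set $D=0$ thus begins at $(\vo,\vo,\vo)$. During such a stay, no accepted flip increases $f_r$, so by Lemma~\ref{lem:papp} the accepted flips form a $1$-descent of $f_r$ from $\vo$. This descent would need at least $2^{m/4-1}>R$ steps to reach the local minimum.

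We conclude that the local minimum is visited within $R$ iterations with probability at most
\[
2(R+1)\eta+Re^{-n}\leq5R\eta\leq2^{-n/300},
\]
where the last inequality uses $n\geq1000$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldous}
D.~Aldous, \emph{Minimization algorithms and random walk on the $d$-cube}, Ann. Probab., 11 (1983), pp.~403--413.

\bibitem{CMRW}
Z.~Chen, D.~Mikulincer, D.~Reichman, and A.~S. Wein, \emph{Time lower bounds for the Metropolis process and simulated annealing}, arXiv:2312.13554, 2023.

\bibitem{Hajek}
B.~Hajek, \emph{Hitting-time and occupation-time bounds implied by drift analysis with applications}, Adv. in Appl. Probab., 14 (1982), pp.~502--525.

\bibitem{HHH}
S.~Heimann, H.~P. Hoang, and S.~Hougardy, \emph{Exponential local search in bounded-occurrence MAX-CSP}, arXiv:2610.16898, 2026.

\bibitem{HGD}
J.~Horn, D.~E. Goldberg, and K.~Deb, \emph{Long path problems}, in Parallel Problem Solving from Nature (PPSN III), Springer, 1994, pp.~149--158.

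\bibitem{JPY}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis, \emph{How easy is local search?}, J. Comput. System Sci., 37 (1988), pp.~79--100.

\bibitem{Kaz}
A.~Kaznatcheev, \emph{Computational complexity as an ultimate constraint on evolution}, Genetics, 212 (2019), pp.~245--265.

\bibitem{KV}
A.~Kaznatcheev and W.~Volgering, \emph{All ascents exponential from valued constraint graphs of pathwidth three}, arXiv:2601.16156, 2026.

\bibitem{KO}
J.~Krug and D.~Oros, \emph{Evolutionary accessibility of random and structured fitness landscapes}, arXiv:2311.17432, 2023.

\bibitem{MS}
L.~Michel and A.~Scott, \emph{Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut}, arXiv:2310.19594, 2024.

\bibitem{MT}
B.~Monien and T.~Tscheuschner, \emph{On the power of nodes of degree four in the local max-cut problem}, in Algorithms and Complexity (CIAC 2010), Springer, 2010, pp.~264--275.

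\bibitem{Papp}
D.~Papp, \emph{On the complexity of local search in unconstrained quadratic binary optimization}, SIAM J. Optim., 26 (2016), pp.~1257--1261; arXiv:math/0701184.

\bibitem{SH}
G.~H. Sasaki and B.~Hajek, \emph{The time complexity of maximum matching by simulated annealing}, J. ACM, 35 (1988), pp.~387--403.

\bibitem{SY}
A.~A. Sch\"affer and M.~Yannakakis, \emph{Simple local search problems that are hard to solve}, SIAM J. Comput., 20 (1991), pp.~56--87.

\end{thebibliography}

\end{document}
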